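\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\I}{\mathbb I}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\Rad}{\mathfrak R}
\newcommand{\Err}{\mathcal E}
\newcommand{\PAPE}{\operatorname{PAPE}}
\newcommand{\clip}{\operatorname{clip}}

\title{Balanced Policy Evaluation and Learning\\ from Adaptive Logs with Coarse Timestamps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study policy evaluation and learning from logged data when the logging policy is unknown and may have adapted to earlier outcomes. Released records often carry only a coarse timestamp, or none, and the standard estimators ignore time altogether. We determine what this costs. Suppose each record is labeled with one of $B$ consecutive periods. For every bounded, convex, symmetric class of outcome functions, the minimax evaluation error is, up to logarithmic factors, the minimax error for iid data plus $q^B$ times the error of estimating the entire outcome function. Here $q<1$ is an explicit function of the overlap. Thus no estimator that ignores the order of the records can improve on the regression rate. For Sobolev classes the rate of the best such estimator is exactly $n^{-s/(2s+d)}$, and a single update of the logging policy suffices to force it. The rate $n^{-1/2}$ returns at a threshold of $\Theta(\log n)$ distinct timestamps, whose leading constant we find. The upper bounds are attained by a chain of convex balancing problems, and the results extend to the regret of policy learning.
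\end{abstract}

\section{Introduction}

Kallus \cite{kallus} showed that a personalized policy can be evaluated from observational data without knowing or modeling the policy that produced the data. If the mean outcomes lie in a reproducing kernel Hilbert space (RKHS), weights optimized for balance give error $O_p(n^{-1/2})$, even though the mean outcomes themselves can only be estimated more slowly. This gain over regression is the main statistical reason to use balancing, doubly robust estimation and related methods.

The guarantee is for iid data. In the two applications that motivate it, health records and internet advertising, the decision maker learns: physicians revise their practice and ad systems are retrained. The analyst may also have little access to the history of this process. Health records are de-identified by reducing dates to years or by shifting them independently for each patient \cite{mimic}, and data sets are often shuffled before release.

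In this paper we ask how much of the gain over regression survives. Without time information, none of it does, for any estimator. With full time information, all of it does, up to logarithms. In between, each additional timestamp removes a fixed fraction of the loss, and we compute that fraction. All proofs are in Appendix~\ref{app}.

\subsection{Setting, Notation, and Problem Description}

There are $m\ge2$ treatments. The units $(X_i,Y_i(1),\dots,Y_i(m))$, $i\in[n]$, are iid. Covariates $X_i\in\mathcal X$ have an unknown law $P$, and outcomes $Y_i(t)\in[-1,1]$ are costs. Unit $i$ receives treatment $T_i$ and produces the \emph{record} $(X_i,T_i,Y_i)$, where $Y_i=Y_i(T_i)$. Let $\mu_t(x)=\E[Y(t)\mid X=x]$. A policy $\pi$ assigns treatment $t$ with probability $\pi_t(x)$, and its population-average policy effect is
\[
\PAPE(\pi)=\textstyle\sum_{t=1}^m\E[\pi_t(X)\mu_t(X)].
\]

\begin{assumption}[Sequential unconfoundedness and overlap]\label{asn:log}
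Given all units and all earlier treatments, $T_i=t$ with a probability $\varphi_{it}$ that depends only on $X_i$ and the first $i-1$ records. For a known $\alpha>m$, we always have $\varphi_{it}\ge1/\alpha$.
\end{assumption}

We call the unknown rule $\varphi$ the \emph{logger}. It may use private randomness, since averaging over that randomness preserves Asn.~\ref{asn:log}. It is \emph{stationary} if $\varphi_{it}=\varphi_t(X_i)$, in which case the records are iid. The propensities range over $[1/\alpha,\,1-(m-1)/\alpha]=[\bar\varphi(1-q),\,\bar\varphi(1+q)]$, where
\[
\bar\varphi=\frac{\alpha-m+2}{2\alpha},\qquad q=\frac{\alpha-m}{\alpha-m+2}\in(0,1).
\]
For two treatments, $q=1-2/\alpha$.

\begin{assumption}[Outcome class]\label{asn:class}
Each $\mu_t$ lies in a known convex class $\F$ of functions $\mathcal X\to[-1,1]$ with $\F=-\F$.
\end{assumption}

The indices $[n]$ are divided in advance into $B\le n$ consecutive \emph{periods}, whose sizes differ by at most one. The analyst observes only the \emph{unordered multiset of records in each period}. So $B=n$ is a fully ordered log and $B=1$ is a shuffled one. The minimax evaluation error is
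\[
\Err_{n,B}(\F)=\sup_\pi\ \inf_{\hat\tau}\ \sup\ \E|\hat\tau-\PAPE(\pi)|.
\]
The infimum is over possibly randomized estimators based on these multisets. The inner supremum is over populations and loggers satisfying Asns.~\ref{asn:log} and \ref{asn:class}. We write $\Err_n^{\rm iid}(\F)$ for the same quantity with only stationary loggers allowed; it does not depend on $B$.

Throughout, $n\ge3$. Positive constants $c,C$ may change from line to line and depend only on $m$ and $\alpha$ unless stated otherwise. We assume the usual measurability conditions for suprema and selections.

\subsection{Existing Approaches and Related Work}

For iid data, balancing weights give root-$n$ evaluation under conditions on the outcome class alone \cite{kallus,hw}. For covariates with $D$ values, Zeng et al.~\cite{zeng} show that unknown propensities add an error of order $D/n$, up to a logarithm.

For adaptive data, most methods need the propensities to have been recorded \cite{hadad,bibaut,zhan,leema}. Kato et al.~\cite{kato} estimate them under convergence conditions. Shen et al.~\cite{shen} show that estimators designed for iid data remain efficient if the design is directionally stable. We assume neither convergence nor stability.

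The closest method to ours is the $W$-decorrelation of Deshpande et al.~\cite{deshpande}, which needs no propensities. It builds weights for a linear model in time order, so that the weighted noise is a martingale. We use this idea, but their construction needs the full order. In adaptive linear and kernel models, estimating a single linear functional can cost a dimension factor \cite{khamaru,lattimore,lin}. Those lower bounds let the covariates be chosen adaptively and apply to ordered data. Here covariates are exogenous, overlap holds at every step, and ordered data turn out to cost at most logarithmic factors.

Adaptivity is known to bias particular estimators, such as sample means \cite{nie,shin}. Such results leave open whether another estimator could remove the bias. Robins and Ritov \cite{rr} showed that methods which ignore \emph{known} propensities fail for very rough outcome functions. We find a related failure for smooth outcome functions and unknown propensities, with the order of the records as the ignored information. We know of no published minimax result for this problem with shuffled or coarsely dated records.

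\subsection{A Chained Balancing Approach}

\textbf{Shortcomings of order-free methods.}
Call an estimator \emph{order-free} if its distribution is unchanged when the records are permuted. Kernel balancing, matching, weighting by a fitted propensity function, and doubly robust estimation with random folds are all order-free. So is any Bayesian procedure whose prior makes the population independent of the logger, because the logger then factors out of the likelihood. Under adaptive logging, the weight that such a method gives to a record can depend on later treatments, which depend on that record's noise. We show that no order-free correction removes the resulting bias.

\textbf{A new approach.}
We balance forward in time. The first period is weighted as if every propensity were $\bar\varphi$, which leaves an imbalance. The next period is weighted to cancel that imbalance, and leaves one that is smaller by a factor $q$. After the last period, a regression estimate is applied to what remains. Our main result (Thm.~\ref{thm:main}) is that this scheme is optimal: up to logarithmic factors, for every $\F$ and every $B$,
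\[
\Err_{n,B}(\F)\ \asymp\ \Err_n^{\rm iid}(\F)\ +\ q^B\times(\text{minimax regression error over }\F).
\]
The contribution is the second term, which we establish in both directions with the same base $q$.

\section{Balanced Evaluation with Timestamps}

\subsection{Chained Balancing Weights}

Merge the periods into $J\le B$ consecutive groups $I_1,\dots,I_J$ of sizes $n_1,\dots,n_J$, and let $\hat P_g$ denote the average over $i\in I_g$. Fix a slack $\eta\in[0,1-q]$. Put
\[
u_{it}=1-\I[T_i=t]/\bar\varphi .
\]
Under any logger, the conditional mean of $u_{it}$ lies in $[-q,q]$.

Given $\pi$, define coefficients $r_{it}$ separately for each $t$. On $I_1$, let $r_{it}=\pi_t(X_i)$. For $g=1,\dots,J-1$, let $(r_{it})_{i\in I_{g+1}}$ be the solution of least Euclidean norm to
\begin{equation}\label{eq:chain}
\mathfrak B_{gt}=\min_{|r_{it}|\le(q+\eta)^g,\ i\in I_{g+1}}\ \sup_{f\in\F}\
\bigl|\hat P_g[r_tu_tf]-\hat P_{g+1}[r_tf]\bigr|,
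\end{equation}
where, for example, $\hat P_g[r_tu_tf]=n_g^{-1}\sum_{i\in I_g}r_{it}u_{it}f(X_i)$. This is a convex problem. For an RKHS ball it is a quadratic program with box constraints. Given regression estimates $\hat\mu_t\in\F$, the \emph{chained balancing estimator} is
\[
\hat\tau(\pi)=\frac1n\sum_{i=1}^nW_iY_i+\sum_{t=1}^m\hat P_J[r_tu_t\hat\mu_t],
\qquad W_i=\frac n{n_g}\,\frac{r_{iT_i}}{\bar\varphi}\quad(i\in I_g).
\]
As in \cite{kallus}, the weights depend on the policy, but here they may be negative. The least-norm solution is unique, so the construction does not use the order within a group.

We measure the outcome class by an offset Rademacher complexity, an $L^1$ variant of the one in \cite{offset}. With iid uniform signs $\rho_i$, let
\[
\Rad_k(\zeta)=\E\sup_{f\in\F}\frac1k\sum_{i=1}^k\bigl(\rho_if(X_i)-\zeta|f(X_i)|\bigr).
\]
A policy class $\Pi$ has \emph{size} $v\ge1$ if it has at most $e^v$ distinct restrictions to any $n$ points. A single policy has size $1$. We write $\|\cdot\|_1$ for the $L^1(P)$ norm.

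\begin{theorem}\label{thm:chain}
Suppose Asns.~\ref{asn:log} and \ref{asn:class} hold and $\Pi$ has size $v$. For any $\hat\mu_t\in\F$, which may depend on all the data,
\[
\E\sup_{\pi\in\Pi}|\hat\tau(\pi)-\PAPE(\pi)|\le
(q+\eta)^J\sum_{t=1}^m\E\|\hat\mu_t-\mu_t\|_1
+C\sum_{g=1}^J(q+\eta)^{g-1}\Bigl(\Rad_{n_g}\bigl(\tfrac\eta{4\alpha}\bigr)+\sqrt{\tfrac v{n_g}}\Bigr).
\]
\end{theorem}

The regression itself needs no timestamps.

\begin{lemma}\label{lem:reg}
Suppose that, for any $n$ points, $\F$ contains an $\varepsilon$-net of itself in the empirical $L^1$ norm with at most $e^H$ elements, where $H\ge1$. Then under Asns.~\ref{asn:log} and \ref{asn:class} there are order-free $\hat\mu_t\in\F$ with $\E\|\hat\mu_t-\mu_t\|_1\le C(\varepsilon+\sqrt{H/n})$.
\end{lemma}

\subsection{The Minimax Error}

\begin{definition}
Let $\gamma_N$ be the supremum of those $\gamma\ge0$ for which the restriction of $\F$ to some $N$ points contains the cube $[-\gamma,\gamma]^N$, with $\gamma_N=0$ if $|\mathcal X|<N$. Set
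\[
\beta_n=\max_{N\le n}\ \gamma_N\frac Nn,\qquad
\delta_n=\max_{N\le n}\ \min\Bigl\{\gamma_N,\sqrt{\frac Nn}\Bigr\}.
\]
\end{definition}

The sequence $\gamma_N$ is the inverse of the fat-shattering dimension, and $\beta_n\le\delta_n$. Up to a logarithmic factor, $\delta_n$ is the distribution-free minimax rate of regression over $\F$ in $L^1$. The upper bound is \eqref{eq:regrate} below, and the lower bound is Assouad's lemma on the cube.

\begin{theorem}\label{thm:main}
Let $\F$ be any class as in Asn.~\ref{asn:class} with $\gamma_1\ge n^{-1/2}$. For every $B\in[n]$:
\begin{enumerate}[label=(\alph*)]
\item $\displaystyle \Err_{n,B}(\F)\le C\Bigl(\sqrt{\frac{\log n}n}+\beta_n\log^6n+q^B\delta_n\sqrt{\log n}\Bigr)$, and chained balancing attains this bound.
\item $\displaystyle \Err_{n,B}(\F)\ge c\Bigl(\frac1{\sqrt n}+\frac{\beta_n+q^B\delta_n}{\log^2n}\Bigr)$. This holds even if the $B$ periods have arbitrary fixed sizes.
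\item $\Err_n^{\rm iid}(\F)$ obeys both bounds with the term containing $q^B\delta_n$ deleted.
\end{enumerate}
\end{theorem}

The constants do not depend on $\F$, which may change with $n$. The condition on $\gamma_1$ excludes only classes for which the estimator $0$ already has error below $n^{-1/2}$.

\begin{example}
Tab.~\ref{tab} lists three cases. For a smoothness ball, disjoint bumps bound $\gamma_N$ from below and metric entropy bounds it from above. For the unit ball of an RKHS with $\mathcal K(x,x)\le1$, the usual Rademacher bound gives $\gamma_N\le N^{-1/2}$. For the RBF kernel on $\mathbb R^d$, widely separated points give equality. In that model, which is the running example of \cite{kallus}, the best order-free rate falls from $n^{-1/2}$ to $n^{-1/4}$ once the logger may adapt.
\end{example}

\begin{table}[t]\centering
\caption{Minimax evaluation error with $B$ timestamps, up to logarithmic factors}\label{tab}
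\smallskip
\begin{tabular}{lll}\toprule
Outcome class & $\gamma_N$ & $\Err_{n,B}$\\\midrule
All functions on $D\le n$ points & $\I[N\le D]$ & $n^{-1/2}+D/n+q^B\sqrt{D/n}$\\
H\"older ball of order $s$ on $[0,1]^d$ & $\asymp N^{-s/d}$ & $n^{-1/2}+n^{-s/d}+q^Bn^{-s/(2s+d)}$\\
RBF unit ball on $\mathbb R^d$ & $N^{-1/2}$ & $n^{-1/2}+q^Bn^{-1/4}$\\\bottomrule
\end{tabular}
\end{table}

The loss requires all three features of the problem. If propensities are recorded, inverse propensity weighting is order-free and has error $O(n^{-1/2})$. If the logger is stationary, part (c) applies. If the order is known, $q^B$ is negligible.

The idea of the lower bound is as follows. In each small region of covariate space and each period, the logger watches a few outcomes and then sets the propensity of one treatment high or low. This changes the share of the watched outcomes in the pooled data. Selection on their noise then looks like a shift in the mean outcome. We arrange these apparent shifts across the $B$ periods so that they cancel a true shift in the mean. The arrangement is a martingale that grows like $q^{-B}$, which limits the hidden shift to about $q^B\delta_n$.

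\subsection{Exact Rates and the Timestamp Threshold}

For Sobolev classes, the RKHSs of Mat\'ern kernels, we can remove the logarithms at both ends. The lower bounds also need no special covariate distribution.

\begin{theorem}\label{thm:sob}
Let $\F$ be a fixed centered ball in $H^s([0,1]^d)$, $s>d/2$, whose members are bounded by $1$. Let
\[
B_n^*=\frac d{2(2s+d)}\cdot\frac{\log n}{\log(1/q)}
\]
and fix $a\in(0,1)$. For large $n$, with constants that also depend on $\F$ and $a$:
\begin{enumerate}[label=(\alph*)]
\item If $B=1$:\hfill $\Err_{n,B}(\F)\asymp n^{-s/(2s+d)}$.
\item If $B\le(1-a)B_n^*$:\hfill $\Err_{n,B}(\F)\ge c\,n^{-1/2+ad/(4s+2d)}/\log^2n$.
\item If $B\ge(1+a)B_n^*$:\hfill $\Err_{n,B}(\F)\asymp n^{-1/2}$.
\end{enumerate}
The lower bounds hold with binary outcomes and with $P$ known to be uniform. In (a), the logger changes its policy only once.
\end{theorem}

The proof of (a) shows more. After shuffling, its adaptive logs are asymptotically indistinguishable from \emph{iid} logs drawn from populations with a different policy value. No diagnostic applied to shuffled records can therefore certify that an iid analysis is safe.

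\section{Balanced Learning with Timestamps}

The \emph{chained balancing learner} is $\hat\pi\in\operatorname{argmin}_{\pi\in\Pi}\hat\tau(\pi)$. It solves a bilevel problem with \eqref{eq:chain} at the lower level. Regret is $R_\Pi(\hat\pi)=\PAPE(\hat\pi)-\inf_{\pi\in\Pi}\PAPE(\pi)$.

\begin{corollary}\label{cor}
Let $\Pi$ have size $v$, and tune the learner as in the proofs of Thms.~\ref{thm:main} and \ref{thm:sob}.
\begin{enumerate}[label=(\alph*)]
\item In the setting of Thm.~\ref{thm:main}, $\E R_\Pi(\hat\pi)\le C\bigl(\sqrt{v\log n/n}+\beta_n\log^6n+q^B\delta_n\sqrt{\log n}\bigr)$.
\item In the setting of Thm.~\ref{thm:sob}(c), $\E R_\Pi(\hat\pi)=O(\sqrt{v/n})$.
\item If $\Pi$ consists of the policies ``always treatment 1'' and ``always treatment 2,'' the lower bounds of Thms.~\ref{thm:main} and \ref{thm:sob} hold for the worst-case expected regret of every learner that selects from $\Pi$.
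\end{enumerate}
\end{corollary}

So, from a shuffled adaptive log, choosing between two constant policies is as hard as estimating the outcome function everywhere.

\section{Conclusion}

When the logger is unknown and adaptive, evaluation can beat the regression rate only by using time. We found the minimax error for every convex symmetric outcome class and every number of timestamps, up to logarithmic factors. A logarithmic number of periods, or $O(\log\log n)$ bits per record, recovers the iid rate.

These are worst-case results, and a particular logger may be more benign. Thm.~\ref{thm:main} also takes the worst case over covariate distributions. Its logarithmic factors, and a version for each fixed covariate distribution, remain open.

\appendix
\section{Omitted Proofs}\label{app}

\subsection{Upper Bounds}

\begin{proof}[Proof of Thm.~\ref{thm:chain}]
Let $\mathcal H_i=\sigma(X_{1:n},T_{1:i},Y_{1:i})$. Problem \eqref{eq:chain} involves group $g+1$ only through its covariates, so $r_{it}$ is $\mathcal H_{i-1}$-measurable. By Asn.~\ref{asn:log},
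\[
\mathbb P(T_i=t\mid\mathcal H_{i-1})=\varphi_{it},\qquad
\E[Y_i\mid\mathcal H_{i-1},T_i]=\mu_{T_i}(X_i).
\]
Given $X_{1:n}$, at most $e^v$ arrays $r$ arise as $\pi$ ranges over $\Pi$. Write $\mathfrak C_k=\Rad_k(\eta/(4\alpha))+\sqrt{v/k}$.

\emph{Decomposition.} Since $\I[T_i=t]/\bar\varphi=1-u_{it}$,
\begin{align}
\hat\tau(\pi)-\PAPE(\pi)={}&(\hat P_1-P)\Bigl[\sum_t\pi_t\mu_t\Bigr]+\frac1n\sum_iW_i\bigl(Y_i-\mu_{T_i}(X_i)\bigr)\notag\\
&+\sum_t\sum_{g<J}\bigl(\hat P_{g+1}[r_t\mu_t]-\hat P_g[r_tu_t\mu_t]\bigr)+\sum_t\hat P_J[r_tu_t(\hat\mu_t-\mu_t)].\label{eq:dec}
\end{align}
We bound the expected supremum over $\Pi$ of the absolute value of each term. Symmetrization and the maximal inequality for finitely many sub-Gaussian variables give $C\sqrt{v/n_1}$ for the first. The second is a martingale whose increments on $I_g$ are at most $2\alpha(q+\eta)^{g-1}/n_g$ in absolute value. Azuma's inequality gives $C\sum_g(q+\eta)^{g-1}\sqrt{v/n_g}$.

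\emph{Imbalance.} On $I_g$ put $\tilde r_{it}=r_{it}/(q+\eta)^{g-1}\in[-1,1]$, and define
\[
\Xi_{gt}=\sup_{\pi,f}\bigl\{\hat P_g[\tilde r_tu_tf]-(q+\tfrac\eta2)P|f|\bigr\},\qquad
\Xi'_g=\sup_f\bigl\{(q+\tfrac\eta2)P|f|-(q+\eta)\hat P_g|f|\bigr\}.
\]
As $\F$ is symmetric, the absolute value in \eqref{eq:chain} can be dropped. As $\F$ is convex and the box is compact, the minimax theorem gives
\[
\mathfrak B_{gt}=\sup_f\bigl\{\hat P_g[r_tu_tf]-(q+\eta)^g\hat P_{g+1}|f|\bigr\}\le(q+\eta)^{g-1}(\Xi_{gt}+\Xi'_{g+1}).
\]
This bounds each summand of the third term in \eqref{eq:dec}. For the fourth, $\pm(\hat\mu_t-\mu_t)/2\in\F$ gives
\[
\bigl|\hat P_J[r_tu_t(\hat\mu_t-\mu_t)]\bigr|\le2(q+\eta)^{J-1}\Xi_{Jt}+(q+\eta)^J\|\hat\mu_t-\mu_t\|_1 .
\]
It remains to show that $\E\Xi_{gt}$ and $\E\Xi'_g$ are at most $C\mathfrak C_k$, where $k=n_g$.

Let $0<b\le a$, and let $\hat P'_g$ average over an independent sample of size $k$. By Jensen's inequality, both $\E\sup_f\{b\hat P_g|f|-aP|f|\}$ and $\E\sup_f\{bP|f|-a\hat P_g|f|\}$ are at most
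\begin{equation}\label{eq:sym}
\E\sup_f\Bigl\{\tfrac{a+b}2(\hat P_g-\hat P_g')|f|-\tfrac{a-b}2(\hat P_g+\hat P'_g)|f|\Bigr\}\le(a+b)\,\Rad_k\Bigl(\frac{a-b}{a+b}\Bigr).
\end{equation}
For the last step, swap the paired observations at random and split the supremum in two. Then replace $\rho_i|f(X_i)|$ by $\rho_if(X_i)$, using the contraction inequality, which remains valid with an arbitrary additive term inside the supremum \cite{mz}. Since $\Rad_k$ is nonnegative and nonincreasing, $q+\eta\le1$, and $\alpha>2$, this gives $\E\Xi'_g\le2\mathfrak C_k$.

Next let $\xi_i=\tilde r_{it}(\varphi_{it}-\I[T_i=t])/\bar\varphi$. These are martingale differences with $|\xi_i|\le\alpha$ and $|\tilde r_{it}u_{it}-\xi_i|\le q$. With $F(\xi)=\sup_f\hat P_g[\xi f-\frac\eta4|f|]$,
\[
\Xi_{gt}\le\sup_\pi F(\xi)+\sup_f\bigl\{(q+\tfrac\eta4)\hat P_g|f|-(q+\tfrac\eta2)P|f|\bigr\}.
\]
The last supremum has mean at most $2\mathfrak C_k$ by \eqref{eq:sym}. For the first, condition on $X_{1:n}$. A centered variable in $[-\alpha,\alpha]$ is dominated in convex order by $\alpha\rho_i$. Replacing the $\xi_i$ one at a time, from last to first, gives $\E\Phi(\xi)\le\E\Phi(\alpha\rho)$ for every convex $\Phi$. Taking $\Phi=e^{zF}$ with $z>0$ and using the bounded differences inequality,
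\[
\E e^{zF(\xi)}\le\exp\bigl(z\,\E F(\alpha\rho)+z^2\alpha^2/(2k)\bigr).
\]
Sum over the at most $e^v$ arrays, optimize $z$, and average over $X_{1:n}$. This gives $\E\sup_\pi F(\xi)\le\alpha\Rad_k(\eta/(4\alpha))+\alpha\sqrt{2v/k}$, as required.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
We use a minimum distance estimator in the manner of Yatracos. Let $\hat P$ average over all records and let $D_i=\I[T_i=t]$. Choose a net $\mathcal N\subseteq\F$ from the multiset of covariates, and let $\mathcal S=\{\operatorname{sign}(f-f'):f,f'\in\mathcal N\}$. Let $\hat\mu_t$ minimize $\max_{h\in\mathcal S}|\hat P[D(Y-f)h]|$ over $f\in\mathcal N$. If $f^*\in\mathcal N$ is nearest to $\mu_t$, then
\[
\hat P[D|\hat\mu_t-f^*|]\le2\max_{h}|\hat P[D(Y-f^*)h]|\le2\varepsilon+2\max_h|\hat P[D(Y-\mu_t)h]|.
\]
By overlap,
\[
\alpha^{-1}\hat P|\hat\mu_t-f^*|\le\hat P[D|\hat\mu_t-f^*|]+\max_{f,f'\in\mathcal N}\hat P[(\varphi_t-D)|f-f'|].
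\]
Given $X_{1:n}$, the final maximum in each display is over at most $e^{2H}$ martingales with increments bounded by $2/n$. Each has mean at most $C\sqrt{H/n}$. Hence $\E\hat P|\hat\mu_t-\mu_t|\le C(\varepsilon+\sqrt{H/n})$. Finally, symmetrization and the same net give $\E\sup_{f\in\F}(P-\hat P)|f|\le C(\varepsilon+\sqrt{H/n})$. Apply this to $(\hat\mu_t-\mu_t)/2\in\F$.
\end{proof}

Points $x_1,\dots,x_N$ are \emph{$\gamma$-shattered} if there are levels $h_j$ such that each sign vector $\sigma$ has an $f_\sigma\in\F$ with $\sigma_j(f_\sigma(x_j)-h_j)\ge\gamma$ for all $j$. In that case the functions $(f_\sigma-f_{-\sigma})/2\in\F$ have the same property with $h=0$. By separation, the convex hull of their restrictions contains $[-\gamma,\gamma]^N$, so $\gamma_N\ge\gamma$.

We use two known entropy bounds. Fix $k$ points, and let $N(\gamma)$ be the largest number of them that are $\gamma$-shattered. For absolute constants $c,C$ and $0<\varepsilon<1$, the logarithm of the $\varepsilon$-covering number of $\F$ on these points is at most
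\begin{align}
&C\bigl(1+N(c\varepsilon)\bigr)\log^2(2k/\varepsilon)&&\text{in the supremum norm \cite{abch}},\label{eq:abch}\\
&C\,N(c\varepsilon)\log(2/\varepsilon)&&\text{in the empirical $L^2$ norm \cite{mv}}.\label{eq:mv}
\end{align}
If $\gamma_1\ge n^{-1/2}$ then $\delta_n\ge n^{-1/2}$. On any $n$ points, $N(2\delta_n)\le n\delta_n^2$ by the definition of $\delta_n$. So \eqref{eq:mv} and Lemma~\ref{lem:reg} with $\varepsilon=C\delta_n$ give order-free estimates with
\begin{equation}\label{eq:regrate}
\E\|\hat\mu_t-\mu_t\|_1\le C\delta_n\sqrt{\log n}.
\end{equation}
(If this $\varepsilon$ is at least $1$, the bound is trivial.)

\begin{lemma}\label{lem:offset}
For $k\le n$ and $1/n\le\zeta\le1$, we have $k\,\Rad_k(\zeta)\le C\zeta^{-2}(n\beta_n+1)\log^3n$.
\end{lemma}

\begin{proof}
Fix the $k$ points and write $f_i=f(X_i)$. Let $a$ range over $1,\frac12,\frac14,\dots$, stopping at the first value that is at most $1/n$. Let $\mathcal N_a$ be a minimal $(\zeta a/8)$-net in the supremum norm. Since $\gamma N(\gamma)\le n\beta_n$ for every $\gamma$, \eqref{eq:abch} gives
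\begin{equation}\label{eq:level}
a\log|\mathcal N_a|\le C\zeta^{-1}(n\beta_n+1)\log^2n .
\end{equation}
For $f\in\F$ let $f^a\in\mathcal N_a$ approximate it. Set $E_a=\{i:|f^a_i|\ge a\}$, with $E_2=\emptyset$ and $\mathcal N_2=\{0\}$. Then $E_{2a}\subseteq E_a$. For $i\in E_a\setminus E_{2a}$ we have $|f^a_i|\le3a$ and $|f_i|\ge7a/8$, so
\[
\rho_if_i-\zeta|f_i|\le\rho_if_i^a-\tfrac34\zeta a .
\]
The sum $Z$ of the right side over $E_a\setminus E_{2a}$ depends on $f$ only through the pair $(f^a,f^{2a})$. For each such pair, Hoeffding's lemma gives $\E\exp(\zeta Z/(6a))\le1$. Therefore
\[
\E\sup_fZ\le6a\zeta^{-1}\log(|\mathcal N_a||\mathcal N_{2a}|).
\]
Sum over the $O(\log n)$ levels and use \eqref{eq:level}. Points in no $E_a$ have $|f_i|\le2/n$ and contribute at most $2$ in total.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}(a)]
We may assume $n$ is large. Let
\[
J=\min\{B,\lceil\log n/\log(1/q)\rceil\},\qquad \eta=q(1-q)/(2J).
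\]
Give each group at least $\lfloor B/J\rfloor$ periods, so that $n_g\ge n/(4J)$. Then $q+\eta\le(1+q)/2$ and $(q+\eta)^J\le2q^J\le2q^B+2/n$. By Lemma~\ref{lem:offset}, $\Rad_{n_g}(\eta/(4\alpha))\le CJ^3(\beta_n+1/n)\log^3n$. Thm.~\ref{thm:chain} and \eqref{eq:regrate} now give
\begin{equation}\label{eq:unif}
\E\sup_{\pi\in\Pi}|\hat\tau(\pi)-\PAPE(\pi)|\le C\Bigl(\sqrt{v\log n/n}+\beta_n\log^6n+q^B\delta_n\sqrt{\log n}\Bigr).
\end{equation}
Take $\Pi=\{\pi\}$.
\end{proof}

\subsection{Lower Bounds}

In all constructions, outcomes take the values $\pm1$ and $\mu_t=0$ for $t\ge2$. We specify only the propensity of treatment 1, within $[\bar\varphi(1-q),\bar\varphi(1+q)]$. The other treatments share the remaining probability equally, so overlap holds. The target policy is ``always treatment 1,'' whose value is $P\mu_1$.

\begin{lemma}\label{lem:test}
Consider two priors on (population, logger), labeled $\pm$. Suppose that under each, with probability at least $0.9$, Asns.~\ref{asn:log} and \ref{asn:class} hold and $\pm P\mu_1\ge\Delta$. Suppose also that the two laws of the observed data are within total variation distance $1/2$. Then the minimax evaluation error, and the minimax regret in Cor.~\ref{cor}(c), are at least $0.15\Delta$.
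\end{lemma}

\begin{proof}
The sign of an estimate, or the choice of a policy, is a test between the priors. Its two error probabilities sum to at least $1/2$. So under one prior, with probability at least $(0.5-0.2)/2$, the stated event holds and the test errs. The loss is then at least $\Delta$.
\end{proof}

\paragraph{The cell construction.}
Let $P$ give mass $1/N$ to each of $N\le n$ disjoint cells, and put $k=n/N$. Let $\psi_j:\mathcal X\to[0,1]$ vanish outside cell $j$ and have the same conditional mean $\bar\psi>0$ on its cell. Take $\mu_1=\sum_j\theta_j\psi_j$ ($P$-a.s.), with independent $\theta_j\in[-\frac12,\frac12]$. Put
\[
\lambda=1/(2B),\qquad\bar q=(1-\lambda)q,\qquad\text{so that }\bar q^B\ge q^B/2 .
\]
At the start of a period of size $n'$, the logger draws $L\sim\operatorname{Bin}(n',\lambda)$ and calls the first $L$ units \emph{early}. Early units have propensity $\bar\varphi$. After the early units of period $b$, the logger draws a sign $o_{jb}$ for each cell $j$. It uses propensity $\bar\varphi(1+qo_{jb})$ in that cell for the rest of the period. The law of $o_{jb}$ may depend on $\theta_j$ and on the history of cell $j$, including its earlier signs and early flags. For each fixed value of $(\theta_1,\dots,\theta_N)$, this is a logger satisfying Asn.~\ref{asn:log}.

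Let $k_{jb}$ count the units of period $b$ in cell $j$. In each period, the table of counts by cell and early status is multinomial, with probabilities $\lambda/N$ and $(1-\lambda)/N$. Given all the $k_{jb}$, the early counts are therefore independent $\operatorname{Bin}(k_{jb},\lambda)$ variables, and \emph{the cells evolve independently}. The law of the $k_{jb}$ is the same under all our priors. We condition on them, study one cell, and drop the index $j$. Let $\D$ denote that cell's $B$ multisets of records, and let $o=(o_1,\dots,o_B)$.

A \emph{reference law} $\Q$ draws $\theta$ from a density $\nu$ and draws each $o_b$ independently of $\theta$ and the past. It has two properties.
\begin{enumerate}[label=(R\arabic*)]
\item\label{R1} Given $(\theta,o)$, the multiset of flagged records in a period has the law of a multiset of iid flagged records. By Bayes' rule, given $(\theta,o,\D)$, the treatment-1 records are early independently, those of period $b$ with probability $\lambda/(1+\bar qo_b)$. This probability does not depend on their covariates or outcomes.
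\item\label{R2} The law of $(\theta,o,\D)$ has density $\nu(\theta)\ell(\theta)$ with respect to the product of Lebesgue measure and the law of $(o,\D)$ at $\theta=0$. Here
\[
\ell(\theta)=\textstyle\prod_{i:T_i=1}(1+\theta\psi(X_i)Y_i),
\]
with the product taken over records in the cell.
\end{enumerate}

\begin{lemma}\label{lem:cells}
Suppose $0<\gamma\le\frac12\sqrt{N/n}$, and that $\sum_j\theta_j\psi_j$ agrees $P$-a.s.\ with a member of $\F$ whenever all $|\theta_j|\le\gamma$. There is $c_0\in(0,1)$ such that, if $n\ge C$ and $\kappa:=c_0q^B\gamma/\log^2n\ge7n^{-1/2}$, then Lemma~\ref{lem:test} applies with $\Delta=\bar\psi\kappa/4$. The period sizes are arbitrary.
\end{lemma}

\begin{proof}
The hypothesis implies $q^B\ge n^{-1/2}$, so $B\le C\log n$. With probability at least $1-1/n$, every cell has at most $Ck\log n$ units in total. We condition on such counts.

\emph{Step 1: a martingale that the data cannot see.} Take the reference law with
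\[
\nu(\theta)\propto(1-\theta^2/\gamma^2)^p\ \text{ on }[-\gamma,\gamma],\qquad p=\lceil C\log n\rceil,\qquad \E o_b=-\bar q .
\]
Expectations are under this $\Q$. Let $S_0=-\nu'(\theta)/\nu(\theta)$. Let $S_b$ be the sum of the scores $\psi(X_i)Y_i/(1+\theta\psi(X_i)Y_i)$ over the treatment-1 records of period $b$, and let $S_b^{\rm e}$ be the same sum over the early ones. Define
\[
U_b=S_0-S_1-\dots-S_{b-1},\qquad V_b=U_b-S_b^{\rm e}/\lambda,\qquad A_b=\prod_{b'\le b}\Bigl(-\frac{o_{b'}}{\bar q}\Bigr),
\]
with $V_0=S_0$ and $A_0=1$, and set
\[
M=V_0+\sum_{b=1}^B(A_b-A_{b-1})V_b .
\]
The sequence $A_b$ is a martingale with $|A_b|=\bar q^{-b}$. The variable $V_b$ is determined before $o_b$ is drawn. Since $o_b^2=1$, we have $A_b-A_{b-1}=(1+\bar qo_b)A_b$. By \ref{R1}, $\E[S_b^{\rm e}/\lambda\mid\theta,o,\D]=S_b/(1+\bar qo_b)$. Hence
\begin{align*}
\E[M\mid\theta,o,\D]&=U_1+\sum_{b=1}^B\bigl((A_b-A_{b-1})U_b-A_bS_b\bigr)\\
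&=U_1+\sum_{b=1}^B(A_bU_{b+1}-A_{b-1}U_b)=A_BU_{B+1}.
\end{align*}
Now $U_{B+1}=-\partial_\theta\log(\nu\ell)$, and $\nu$ vanishes at $\pm\gamma$. By \ref{R2}, $U_{B+1}$ has posterior mean zero, as in the van Trees inequality \cite{vantrees}. Therefore
\begin{equation}\label{eq:null}
\E[M\mid o,\D]=0 .
\end{equation}

\emph{Step 2: truncation.} We have $S_0=2p\theta/(\gamma^2-\theta^2)$. Direct integration gives $\E S_0^2\le Cp^2/\gamma^2$ and $\Q(|\theta|>\gamma/2)\le C\sqrt p\,(3/4)^p$. When $|\theta|\le\gamma/2$, $|S_0|\le2p/\gamma$.

Given $\theta$, the flags and the treatments, the individual scores are independent, centered and bounded by $2$. There are at most $Ck\log n\le C\gamma^{-2}\log n$ of them. Since $1/\lambda\le C\log n$, Hoeffding's inequality shows that $\Lambda=C\gamma^{-1}\log^2n$ satisfies
\[
\E V_b^2\le\Lambda^2,\qquad\Q(|V_b|>\Lambda)\le n^{-6}\qquad(0\le b\le B).
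\]
Let $\clip$ denote projection onto $[-\Lambda,\Lambda]$. By Cauchy--Schwarz, $\E|V_b-\clip V_b|\le\Lambda n^{-3}$. Define
\[
\tilde M_b=\clip V_0+\sum_{b'=1}^b(A_{b'}-A_{b'-1})\clip V_{b'} .
\]
As $\sum_{b\le B}\bar q^{-b}\le2q^{-B}/(1-q)$, we can choose $c_0$ so that $\kappa\Lambda(1+2\sum_{b\le B}\bar q^{-b})\le1/2$. Then
\begin{equation}\label{eq:trunc}
\kappa|\tilde M_b|\le1/2\quad\text{for all }b,\qquad\kappa\,\E|\tilde M_B-M|\le n^{-3}.
\end{equation}

\emph{Step 3: the two priors.} Let $d\Q_\pm=(1\pm\kappa\tilde M_B)\,d\Q$, and factor the density as
\[
(1\pm\kappa\tilde M_0)\prod_{b=1}^B\frac{1\pm\kappa\tilde M_b}{1\pm\kappa\tilde M_{b-1}} .
\]
The first factor depends only on $\theta$. It has mean one because $\nu$ is even and $\clip S_0$ is odd. The $b$th ratio depends only on $\theta$, on $o_b$, and on the cell's history before $o_b$, and it averages to one over $o_b$. Thus $\Q_\pm$ differs from $\Q$ only in the prior of $\theta$ and in the logger's rule for drawing its signs. No factor uses future counts. So $\Q_\pm$ is an instance of the cell construction, and we use it in every cell.

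By \eqref{eq:null} and \eqref{eq:trunc}, the laws of $\D$ under $\Q_+$ and $\Q_-$ are at total variation distance $\kappa\,\E|\E[\tilde M_B\mid\D]|\le n^{-3}$. Summing over cells and allowing for atypical counts, the laws of the observed data are within $n^{-2}+n^{-1}$.

Integration by parts gives $\E[\theta S_0]=1$, so $\E[\theta\tilde M_0]\ge1-\gamma\Lambda n^{-3}\ge1/2$. Hence $\pm\theta$ has mean at least $\kappa/2$ under $\Q_\pm$. The average $N^{-1}\sum_j\theta_j$ has variance at most $\gamma^2/N\le1/(4n)$. By Chebyshev's inequality, $\pm P\mu_1\ge\bar\psi\kappa/4$ with probability at least $1-4/(n\kappa^2)\ge0.9$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}(b) and (c)]
We bound the error below by each of the three terms.

\emph{The term $n^{-1/2}$.} Let $P$ be a point mass at a point where $\F$ takes the values $\pm c/\sqrt n$. Let $\mu_1$ take these two values, with propensity $\bar\varphi$. For small $c$, Pinsker's inequality and Lemma~\ref{lem:test} give the bound. For the other two terms we may therefore assume that $n$ is large and that the term exceeds a large multiple of $n^{-1/2}$.

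\emph{The term $q^B\delta_n/\log^2n$.} Take $N$ attaining $\delta_n$, and let $\gamma=\delta_n/2$. Let $P$ be uniform on $N$ points on which $\F$ contains $[-\gamma,\gamma]^N$, and let $\psi_j$ be their indicators. Apply Lemma~\ref{lem:cells}.

\emph{The term $\beta_n/\log^2n$.} We use stationary loggers and moment matching, in the manner of \cite{wy,zeng}. Take $N$ attaining $\beta_n$. Then $N\ge2$, as otherwise $\beta_n\le1/n$. Let $x_1,\dots,x_N$ carry a cube of half-width $\gamma=\gamma_N/2$.

Give each unit a label, equal to each $j<N$ with probability $1/n$ and to $N$ otherwise. A unit with label $j<N$ has covariate $x_j$ with probability $w_j$. All other units have covariate $x_N$. At $x_j$, $j<N$, the mean outcome is $\theta_j$ and the propensity is $\bar\varphi(1+qo_j)$. At $x_N$ they are $0$ and $\bar\varphi$. With probability at least $1-1/n$, no label $j<N$ occurs more than $K=\lceil C\log n\rceil$ times. Condition on such labels.

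The law of one record with label $j$ is affine in $(w_j,\ w_jo_j,\ w_j\theta_j(1+qo_j))$. So the probability of any outcome of all the records with that label is a polynomial in $w_j$ of degree at most $K$. Its linear coefficient is a linear combination of $1$, $o_j$ and $\theta_j(1+qo_j)$.

Markov's polynomial inequality states that $|h'(0)|\le2K^2\sup_{[0,1]}|h|$ for polynomials $h$ of degree at most $K$. By the Hahn--Banach and Riesz theorems, there are a random $w\in[0,1]$ and a function $|\chi|\le1$ with $\E[\chi(w)h(w)]=h'(0)/(2K^2)$ for all such $h$. Let $o$ and $\theta/\gamma$ be uniform signs, independent of each other and of $w$. Put
\[
M=\chi(w)\,\frac\theta\gamma\,\frac{q-o}2\in[-1,1],
\]
and draw the triples $(w_j,o_j,\theta_j)$ independently from this law reweighted by $1\pm M$. The function $\theta(q-o)$ is orthogonal to $1$, $o$ and $\theta(1+qo)$. Hence, given the labels, the two priors induce the same law on the records. On the other hand, $P\mu_1=n^{-1}\sum_{j<N}w_j\theta_j$ has mean $\pm q\gamma(N-1)/(4nK^2)$ and variance at most $1/n$. Chebyshev's inequality and Lemma~\ref{lem:test} give the bound.

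This proves (b). The first and third constructions use stationary loggers, which gives the lower bound in (c). The upper bound in (c) follows from (a) with $B=n$.
\end{proof}

\subsection{Sobolev Classes and Regret}

\begin{proof}[Proof of Thm.~\ref{thm:sob}]
Constants now also depend on $\F$ and $a$.

\emph{Upper bounds.} The $\varepsilon$-entropy of $\F$ in the supremum norm is at most $C\varepsilon^{-d/s}$ \cite{bs}. Lemma~\ref{lem:reg} gives $\E\|\hat\mu_t-\mu_t\|_1\le Cn^{-s/(2s+d)}$. Since $\F$ is a uniformly bounded RKHS ball, $\Rad_k(0)\le k^{-1/2}$. Apply Thm.~\ref{thm:chain} with $\eta=0$. For (a), take $J=1$.

For (c), take $J=\lceil B_n^*\rceil$, so that $q^Jn^{-s/(2s+d)}\le n^{-1/2}$. Give group $g$ at least $1+\lfloor(B-J)/(2g^2)\rfloor$ periods, which is possible because $\sum_g g^{-2}<2$. Then $n_g\ge cn/g^2$. The second term in Thm.~\ref{thm:chain} is at most $C\sqrt{v/n}\sum_ggq^{g-1}\le C\sqrt{v/n}$.

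\emph{Lower bounds in (b) and (c).} Let $P$ be uniform. For (c), use the constant functions $\mu_1=\pm c/\sqrt n$. For (b), divide $[0,1]^d$ into $N$ equal cubes. Let $\psi_j$ be rescaled copies of one nonzero smooth function with values in $[0,1]$ and compact support in $(0,1)^d$. Then
\begin{equation}\label{eq:bump}
\Bigl\|\sum_j\theta_j\psi_j\Bigr\|_{H^s}^2\le CN^{2s/d}\cdot\frac1N\sum_j\theta_j^2 .
\end{equation}
For integer $s$ this follows from the disjoint supports. For other $s$ it follows by interpolation between $L^2$ and $H^{\lceil s\rceil}$. Apply Lemma~\ref{lem:cells} with $N\asymp n^{d/(2s+d)}$ and $\gamma=cn^{-s/(2s+d)}$, and use $q^B\ge n^{-(1-a)d/(4s+2d)}$.

\emph{Lower bound in (a).} Truncation cost logarithmic factors in Lemma~\ref{lem:cells}, so we replace the scores by bounded quantities. Use the same cells, with $N=\lfloor c_1n^{1/(2s+d)}\rfloor^d$ for a small $c_1$, and put $\sigma=k^{-1/2}=\sqrt{N/n}$. With probability tending to one, every cell has at most $2k$ units. Condition on such counts.

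Here $B=1$ and $\lambda=1/2$. Take the reference law in which $o$ is a uniform sign and $\nu$ is the $\mathcal N(0,\sigma^2)$ density conditioned on $[-\frac12,\frac12]$. The probability in \ref{R1} is $\omega_o=1/(2+qo)\le1$. With $\mathrm i=\sqrt{-1}$, define
\[
Z=\prod_{i\text{ early},\ T_i=1}\Bigl(1+\frac{\mathrm i\sigma\psi(X_i)Y_i}{1+\theta\psi(X_i)Y_i}\Bigr),\qquad
h_o(\theta)=e^{\omega_o^2/2}\sin(\omega_o\theta/\sigma),
\]
and set $M=o\,(\operatorname{Im}Z-h_o(\theta))$. We have $|Z|\le(1+4\sigma^2)^k\le e^4$, so $|M|\le C$. By \ref{R1},
\[
\E[Z\mid\theta,o,\D]=\ell(\theta+\mathrm i\sigma\omega_o)/\ell(\theta).
\]
Extend $\nu$ to an entire function by its Gaussian formula. Since $\ell$ is a polynomial, Cauchy's theorem on the rectangle with base $[-\frac12,\frac12]$ and height $\sigma\omega_o$ gives
\[
\int_{-1/2}^{1/2}\nu(\theta)\ell(\theta+\mathrm i\sigma\omega_o)\,d\theta
=\int_{-1/2}^{1/2}\nu(\theta-\mathrm i\sigma\omega_o)\ell(\theta)\,d\theta+\mathrm{rem},
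\]
where $\mathrm{rem}$ comes from the vertical sides. On them, $|\nu(z-\mathrm i\sigma\omega_o)|\le e^{1/2}\nu(\frac12)$ and $|\ell(z)|\le e^4\ell(\pm\frac12)$. Thus $|\mathrm{rem}|\le Ce^{-k/8}(\ell(\frac12)+\ell(-\frac12))$. Moreover, $\operatorname{Im}\nu(\theta-\mathrm i\sigma\omega_o)=\nu(\theta)h_o(\theta)$, and $\ell(\pm\frac12)$ has mean one at $\theta=0$. By \ref{R2},
\begin{equation}\label{eq:null2}
\E\bigl|\E[M\mid o,\D]\bigr|\le Ce^{-k/8}.
\end{equation}

The variable $Z$ is determined before $o$ is drawn. Averaging $M$ over $o$ gives $M_0=(h_{-1}(\theta)-h_{1}(\theta))/2$, an odd function of $\theta$ alone. Fix a constant $\kappa>0$ with $\kappa|M|\le1/2$, and set $d\Q_\pm=(1\pm\kappa M)\,d\Q$. As in Step 3 of Lemma~\ref{lem:cells}, this changes only the prior of $\theta$, by the factor $1\pm\kappa M_0$, and the rule for drawing $o$. So it is an instance of the cell construction, with a single policy update.

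By \eqref{eq:null2}, the law of the observed data under either prior is within total variation distance $CNe^{-k/8}+o(1)=o(1)$ of its reference law. Under the reference law, given all $(\theta_j,o_j)$, the shuffled log has the law of an iid log with propensity $\bar\varphi(1+\bar qo_j)$ in cell $j$. This proves the remark after the theorem.

For a standard normal $G$, $\E[G\sin(\omega G)]=\omega e^{-\omega^2/2}$. Hence, under $\Q_\pm$, the mean of $\pm\theta$ is
\[
\kappa\sigma\bigl((\omega_{-1}-\omega_1)/2+o(1)\bigr)=\kappa\sigma\bigl(q/(4-q^2)+o(1)\bigr),
\]
and the mean of $\theta^2$ is at most $3\sigma^2/2$. By Chebyshev's inequality, $\pm P\mu_1\ge c\sigma$ with probability tending to one. By Markov's inequality, $N^{-1}\sum_j\theta_j^2\le30\sigma^2$ with probability at least $0.95$. On that event \eqref{eq:bump} gives $\|\mu_1\|_{H^s}^2\le CN^{1+2s/d}/n\le Cc_1^{2s+d}$, so $\mu_1\in\F$ if $c_1$ is small. Lemma~\ref{lem:test} applies with $\Delta=c\sigma\asymp n^{-s/(2s+d)}$.
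\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor}]
We have $R_\Pi(\hat\pi)\le2\sup_{\pi\in\Pi}|\hat\tau(\pi)-\PAPE(\pi)|$. Part (a) follows from \eqref{eq:unif}. Part (b) follows from the proof of Thm.~\ref{thm:sob}(c), which was carried out for general $v$. Every lower bound above was obtained through Lemma~\ref{lem:test}, which gives (c).
\end{proof}

\end{document}
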